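\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lma}{Lemma}
\newtheorem{cro}{Corollary}
\newtheorem{dfn}{Definition}
\newenvironment{named}[1]{\par\medskip\noindent\textbf{Theorem (#1).}\ \itshape}{\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\tra}{\twoheadrightarrow}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\CK}{\mathcal K}

\title{The Yannelis--Prabhakar Theorem with Star-Shaped Values:\\ An Extension and its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} Khan and Uyan{\i}k propose carrying the selection theory of Yannelis and Prabhakar from convex to star-shaped values. We show that a correspondence with an open graph and star-shaped values, from any paracompact Hausdorff space into a finite-dimensional convex set, has a continuous selection, and we construct examples that mark the limits of this statement. It fails, with the Hilbert cube as domain, for \emph{every} infinite-dimensional convex range that lies in a normed space or is compact in a Hausdorff locally convex space. It holds for all Hilbert space ranges precisely when the paracompact domain is a $C$-space. It fails on a square if the open graph is relaxed to open values and open fibers. Finally, all self-correspondences with open graphs and star-shaped values on a non-empty compact convex subset of a Hausdorff locally convex space have fixed points if and only if that set is finite-dimensional.

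\bigskip
\noindent{\it Mathematics Subject Classification:} 54C65, 52A30, 54F45, 47H10

\noindent{\it JEL Classification:} C62, C65, D01

\noindent{\it Running Title:} Star-Shaped Selections

\tableofcontents

\begin{quote}\small
{\it You never know what is enough unless you know what is more than enough.}

\hfill William Blake, {\it The Marriage of Heaven and Hell}
\end{quote}

\section{Introduction}

A selection theorem is a bargain among four hypotheses: on the domain, on the range, on the continuity of the correspondence, and on the shape of its values. Yannelis and Prabhakar (1983) ask little of the first three, namely a paracompact domain, a topological vector space and open fibers, and they pay for this with convexity. Khan and Uyan{\i}k (2020) regard the passage to infinite dimensions as the chief contribution of that paper. In their concluding section they propose a search for selections when the values are only star-shaped, in the line of Mas-Colell (1979). For a preference relation, star-shapedness says that among the alternatives better than a given one, there is one that can be mixed with any of the others without losing the improvement. Our subject is how much of the 1983 theorem survives this weakening.

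Part of the answer is known. Star-shaped sets are contractible, and Uspenskij (1998) obtains continuous selections from correspondences with open graphs and contractible values whenever the domain is a paracompact $C$-space. This covers finite-dimensional domains. It does not cover the Hilbert cube, the joint strategy set of countably many players who each choose from an interval, and so it misses the simplest instance of the setting that Yannelis and Prabhakar had in view. Uspenskij also shows that his condition is necessary for contractible values, but this leaves open what happens for the much smaller class of star-shaped ones.

We prove the following. In (a)--(d), the correspondences have open graphs and star-shaped values, and all spaces are Hausdorff.

\begin{enumerate}
\item[(a)] If the range is a finite-dimensional convex set, a continuous selection exists on every paracompact domain, whether or not it is a $C$-space (Proposition~\ref{p:pos}).
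\item[(b)] If the range is any infinite-dimensional convex set that lies in a normed space, or is compact in a locally convex space, there is such a correspondence on the Hilbert cube with no continuous selection. It does not even have an upper semi-continuous selection with compact star-shaped values (Proposition~\ref{p:range}).
\item[(c)] A paracompact domain guarantees continuous selections for all Hilbert space ranges, separable or not, if and only if it is a $C$-space (Proposition~\ref{p:domain}). The necessity is new.
\item[(d)] A non-empty compact convex subset of a locally convex space guarantees fixed points for all such self-correspondences if and only if it is finite-dimensional (Proposition~\ref{p:fix}). Again the necessity is new.
\item[(e)] With open values and open fibers in place of an open graph, both selections and fixed points can fail to exist for star-shaped values on a square (Proposition~\ref{p:square}).
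\end{enumerate}

Thus, of the three freedoms in the 1983 theorem, paracompactness survives, while open fibers and an unrestricted range do not. Section 2 presents these results after a review of their antecedents. Section 3 applies them to maximum theorems and maximal elements, and Section 4 records what remains open.

\section{The Mathematical Contribution}

We first collect the theorems that we use. We then prove the extension, and test in turn its hypotheses on the range, on the domain and on continuity.

\subsection{The Antecedents: Yannelis--Prabhakar, Mas-Colell and Uspenskij}

All spaces are Hausdorff. A convex subset of a topological vector space carries the relative topology, and its dimension is that of its affine hull. We write $\co$ for the convex hull, $[a,b]$ for a segment, and $Q=[0,1]^{\{1,2,\dots\}}$ for the Hilbert cube.

A correspondence $P:X\tra Y$ has an \emph{open graph} if $\{(x,y):y\in P(x)\}$ is open in $X\times Y$. It has \emph{open fibers} if $\{x:y\in P(x)\}$ is open for each $y$. It is \emph{upper semi-continuous} (usc) if $\{x:P(x)\subseteq W\}$ is open for each open $W$. A \emph{selection} of $P$ is a function, or a correspondence with non-empty values, whose graph lies in that of $P$. A \emph{continuous selection} is always a function.

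\begin{dfn}
A subset $S$ of a vector space is {\bf star-shaped} if it has a {\bf center}, that is, a point $c\in S$ with $[c,y]\subseteq S$ for all $y\in S$. A {\bf star correspondence} is a correspondence from a topological space into a convex set that has an open graph and star-shaped values.
\end{dfn}

The values of a star correspondence are thus non-empty. Nothing is assumed about how their centers vary.

\begin{named}{Yannelis--Prabhakar 1983}
A correspondence from a paracompact space into a topological vector space, with open fibers and non-empty convex values, has a continuous selection.
\end{named}

The pairing of an open graph with star-shaped values is due to Mas-Colell (1979), and McClendon (1980) followed with contractible values.\footnote{We describe these two notes from memory. As we recall them, they concern finite-dimensional domains, for which we claim no new existence result. No proof below depends on them.} The strongest result in this direction known to us requires a definition.

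\begin{dfn}
A space $X$ is a {\bf $C$-space} if, for every sequence $\mathcal U_1,\mathcal U_2,\dots$ of open covers, there are families $\mathcal V_1,\mathcal V_2,\dots$, each consisting of pairwise disjoint open sets, such that every member of $\mathcal V_k$ lies in a member of $\mathcal U_k$ and $\bigcup_k\mathcal V_k$ covers $X$.
\end{dfn}

\begin{named}{Uspenskij 1998}
A paracompact space $X$ is a $C$-space if and only if every correspondence from $X$ into a topological space, with an open graph and non-empty contractible values, has a continuous selection.
\end{named}

Valov (2002) and Gutev (2019) develop this theorem further, again under dimension-type restrictions on the domain. For recent work on open graphs with convex values, see Gutev (2026). To rule out usc selections, we use the following special case of a classical result.

\begin{named}{Eilenberg--Montgomery 1946}
Let $M$ be a compact metric absolute retract, such as $Q$ or a square, and let $Z$ be a compact metric space. If $G:M\tra Z$ is usc with non-empty compact contractible values, and $g:Z\to M$ is continuous, then $x\in g(G(x))$ for some $x\in M$.
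\end{named}

\subsection{An Extension: Paracompact Domains and Finite-Dimensional Ranges}

\begin{prop}\label{p:pos}
Let $X$ be paracompact and let $Y\subseteq\R^n$ be convex. Then every star correspondence $P:X\tra Y$ has a continuous selection.
\end{prop}

Two local selections can be pasted together if we can find a third that sees both of them along segments. Finding the third is a new selection problem, whose local solutions must be pasted in their turn, and so on. On a finite-dimensional domain this regress stops because overlaps can be kept bounded. We stop it in the range instead, after $n(n+1)+1$ rounds.

The geometric reason is an observation of B\'ar\'any, Holmsen and Karasev (2015, Theorem 2.1 and Remark 2.2): given that many sets in $\R^n$, the union of the convex hulls of their transversals is star-shaped. Step 1 below is a parametric form of their argument. The pasting in Step 2 follows the pattern of Dold (1963).

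\begin{proof}[Proof of Proposition~\ref{p:pos}]
We may assume $n\ge1$. Put $N=n(n+1)+1$.

Consider $k$ pairs $(f_1,g_1),\dots,(f_k,g_k)$ of continuous functions from $X$ to $Y$. A \emph{transversal} is a list $h=(h_1,\dots,h_k)$ with $h_j\in\{f_j,g_j\}$, and we write
\[
S_h(x)=\co\{h_1(x),\dots,h_k(x)\}.
\]
Call the pairs a \emph{$k$-frame} for $P$ if $S_h(x)\subseteq P(x)$ for all $h$ and $x$. The \emph{visibility correspondence} of the frame is
\[
V(x)=\{y\in Y:\ \co(S_h(x)\cup\{y\})\subseteq P(x)\text{ for every transversal }h\}.
\]
For $k=0$ there is one transversal, $S_h(x)=\emptyset$, and $V=P$.

Every center of $P(x)$ lies in $V(x)$, so $V$ has non-empty values. It also has an open graph. Indeed, for each of the finitely many $h$, the function
\[
(x,y,\lambda)\mapsto\Big(x,\ \lambda_0y+\sum_{j=1}^k\lambda_jh_j(x)\Big)
\]
is continuous, the graph of $P$ is open, and $\lambda$ ranges over a compact simplex.

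We prove the following statement by downward induction on $k=N,\dots,0$. The case $k=0$ is the proposition.

\begin{quote}
$(*_k)$ For every paracompact $X$, every star correspondence $P:X\tra Y$ and every $k$-frame for $P$, the visibility correspondence has a continuous selection.
\end{quote}

\noindent{\it Step 1: $(*_N)$ holds.} Let $J(x)=\bigcup_hS_h(x)$, a compact subset of $P(x)$. Call $\varepsilon>0$ \emph{admissible at $x$} if, for all $x'$ in some neighborhood of $x$,
\[
\{y\in Y:\dist(y,J(x'))<\varepsilon\}\subseteq P(x').
\]
Such an $\varepsilon$ exists. By compactness of $J(x)$, there are a neighborhood $U$ of $x$ and $\varepsilon>0$ such that $U\times\{y\in Y:\dist(y,J(x))<2\varepsilon\}$ lies in the graph of $P$. It then suffices to shrink $U$ so that each $f_j$ and $g_j$ stays within $\varepsilon$ of its value at $x$.

For each $n$-element set $I\subseteq\{1,\dots,N\}$, let $C_I(x)=\co\{f_j(x):j\notin I\}$. Define
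\[
\Phi(x)=\{z\in Y:\ \max_I\dist(z,C_I(x))<\varepsilon\text{ for some $\varepsilon$ admissible at }x\}.
\]
Any $n+1$ of the sets $I$ leave out a common index $j$, so the corresponding sets $C_I(x)$ share the point $f_j(x)$. By Helly's theorem, $\bigcap_IC_I(x)\neq\emptyset$, and hence $\Phi(x)\neq\emptyset$. The set $\Phi(x)$ is convex, being a nested union of convex sets. The correspondence $\Phi$ has open fibers, because admissibility of a given $\varepsilon$ is an open condition on $x$ and $\dist(z,C_I(x))$ is continuous in $x$. By the Yannelis--Prabhakar theorem, $\Phi$ has a continuous selection.

It remains to show that $\Phi(x)\subseteq V(x)$. Take $z\in\Phi(x)$ with its $\varepsilon$, a transversal $h$, and a point
\[
y=z+\sum_{j=1}^N\lambda_j(h_j(x)-z),\qquad \lambda_j\ge0,\quad\sum_j\lambda_j\le1.
\]
Suppose more than $n$ of the $\lambda_j$ are positive. The corresponding vectors $h_j(x)-z$ then satisfy a non-trivial linear relation, whose coefficients $\alpha_j$ we may take to have a non-negative sum. Subtracting from $\lambda$ the largest multiple of $\alpha$ that keeps it non-negative removes a positive coefficient, leaves $y$ unchanged and does not raise $\sum_j\lambda_j$. We may therefore assume that $\lambda_j=0$ outside an $n$-element set $I$.

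Choose $z'\in C_I(x)$ with $\|z-z'\|<\varepsilon$, and let
\[
y'=\Big(1-\sum_{j\in I}\lambda_j\Big)z'+\sum_{j\in I}\lambda_jh_j(x).
\]
Then $y'\in S_{h'}(x)$, where $h'_j=h_j$ for $j\in I$ and $h'_j=f_j$ otherwise. Since $y\in Y$ and $\|y-y'\|<\varepsilon$, admissibility gives $y\in P(x)$. Hence $z\in V(x)$.

\medskip
\noindent{\it Step 2: $(*_{k+1})$ implies $(*_k)$.} Let $V$ be the visibility correspondence of a $k$-frame, and let $q_1,q_2,\dots$ be a dense sequence in $Y$. The open sets $\{x:q_i\in V(x)\}$ cover $X$. Take a locally finite partition of unity $(\varphi_i)$ such that $\varphi_i(x)>0$ implies $q_i\in V(x)$. Put $t_i=\varphi_1+\dots+\varphi_i$ and $X_i=\{x:t_i(x)>0\}$.

We construct continuous selections $s_i$ of $V$ on $X_i$ such that $s_{i+1}(x)=s_i(x)$ whenever $x\in X_i$ and $\varphi_{i+1}(x)=0$. Let $s_1$ be the constant $q_1$, and suppose $s_i$ is given. The set
\[
O=\{x:t_i(x)>0\text{ and }\varphi_{i+1}(x)>0\}
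\]
is an $F_\sigma$ subset of a paracompact space, and is therefore paracompact (Michael 1953). On $O$, both $s_i$ and the constant $q_{i+1}$ are selections of $V$. Adjoining this pair to the frame thus gives a $(k+1)$-frame for the restriction of $P$ to $O$. By $(*_{k+1})$, its visibility correspondence has a continuous selection $r:O\to Y$. From the definition of visibility,
\[
[s_i(x),r(x)]\cup[r(x),q_{i+1}]\subseteq V(x)\qquad\text{for all }x\in O.
\]
On $X_{i+1}$, put $\theta=\varphi_{i+1}/t_{i+1}$ and define
\[
s_{i+1}=\begin{cases}
s_i&\text{where }\theta\le1/4,\\
(2-4\theta)s_i+(4\theta-1)r&\text{where }1/4\le\theta\le1/2,\\
(3-4\theta)r+(4\theta-2)q_{i+1}&\text{where }1/2\le\theta\le3/4,\\
q_{i+1}&\text{where }\theta\ge3/4.
\end{cases}
\]
The four regions are closed in $X_{i+1}$. The first lies in $X_i$, the middle two lie in $O$, and $\varphi_{i+1}>0$ on the last. The formulas agree on overlaps, so $s_{i+1}$ is as required.

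By local finiteness, each $x$ has a neighborhood contained in some $X_i$ on which $\varphi_j=0$ for all $j>i$. On that neighborhood $s_j=s_i$ for all $j\ge i$. Hence $\lim_is_i$ is a continuous selection of $V$ on $X$.
\end{proof}

\subsection{A Necessary and Sufficient Condition on the Range}

The next two counterexamples come from one device, which turns a varying family of finite sets into a star correspondence.

For a set $A$, let $c_0(A)$ be the space of all $z\in\R^A$ such that $\{a:|z_a|>\delta\}$ is finite for each $\delta>0$. It carries the supremum norm, and $e_a$ denotes the unit vector at $a$. Write
\[
\mu(z)=\sup_az_a,\qquad D=\{z\in c_0(A):\mu(z)>0\},\qquad \sigma(z)=\{a:z_a\ge\mu(z)/2\}.
\]
For $z\in D$, the supremum is attained and $\sigma(z)$ is finite and non-empty.

\begin{lma}\label{l:device}
Let $Y$ be convex and let $T:Y\to c_0(A)$ be continuous and affine. Suppose that for each $a\in A$ there are $v_a\in Y$ and $w_a>0$ with $Tv_a=w_ae_a$. For each point $x$ of a space $X$, let $\CK(x)$ be a family of finite subsets of $A$ such that
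\begin{enumerate}
\item[\rm(i)] $\CK(x)$ contains $\emptyset$ and all subsets of its members,
\item[\rm(ii)] $\{x:\sigma\in\CK(x)\}$ is open for each finite $\sigma\subseteq A$,
\item[\rm(iii)] there is $a(x)\in A$ with $\sigma\cup\{a(x)\}\in\CK(x)$ for all $\sigma\in\CK(x)$.
\end{enumerate}
Then $P(x)=\{y\in Y:Ty\in D\text{ and }\sigma(Ty)\in\CK(x)\}$ defines a star correspondence, and $v_{a(x)}$ is a center of $P(x)$.
\end{lma}

\begin{proof}[Proof of Lemma~\ref{l:device}]
Let $z\in D$. Only finitely many coordinates of $z$ exceed $\mu(z)/4$, so those outside $\sigma(z)$ are bounded above by a number smaller than $\mu(z)/2$. Hence $z'\in D$ and $\sigma(z')\subseteq\sigma(z)$ for all $z'$ near $z$. With (i) and (ii), this shows that $P$ has an open graph.

Fix $x$ and put $a=a(x)$. Since $\sigma(Tv_a)=\{a\}\in\CK(x)$, we have $v_a\in P(x)$. Take $y\in P(x)$ and $0\le t<1$. Put $z=Ty$ and
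\[
z'=T((1-t)y+tv_a)=(1-t)z+tw_ae_a.
\]
Then $\mu(z')\ge(1-t)\mu(z)>0$, and $z'_b=(1-t)z_b$ for $b\ne a$. It follows that $\sigma(z')\subseteq\sigma(z)\cup\{a\}$. By (i) and (iii), $(1-t)y+tv_a\in P(x)$.
\end{proof}

The map $T$ is supplied by a variant of the usual construction of a biorthogonal system.

\begin{lma}\label{l:T}
Let $Y$ be an infinite-dimensional convex set that either lies in a normed space or is compact in a locally convex space. Then $T$, $v_a$ and $w_a$ as in Lemma~\ref{l:device} exist for $A=\{0,1,2,\dots\}$.
\end{lma}

\begin{proof}[Proof of Lemma~\ref{l:T}]
We choose points $v_n\in Y$ and continuous affine functions $\phi_n$ on the ambient space, with $\phi_i(v_i)=1$ and $\phi_i(v_j)=0$ for $i\neq j$, in such a way that
\[
Y_n=\{y\in Y:\phi_i(y)=0\text{ for all }i<n\}
\]
stays infinite-dimensional. Note that $Y_0=Y$.

Suppose the choices have been made for all indices below $n$. The points $v_0,\dots,v_{n-1}$ are affinely independent, and $Y_n$ is infinite-dimensional. We can therefore pick $v_n,b\in Y_n$ such that $v_0,\dots,v_n,b$ are affinely independent. By the Hahn--Banach theorem, there is a continuous affine $\phi_n$ that vanishes at $v_0,\dots,v_{n-1}$ and has $\phi_n(v_n)=1$ and $\phi_n(b)=-1$. If $y\in Y_n\setminus Y_{n+1}$, one of the segments $[y,v_n]$ and $[y,b]$ meets $Y_{n+1}$ at an interior point. So $Y_n$ lies in the affine hull of $Y_{n+1}\cup\{v_n,b\}$, and $Y_{n+1}$ is infinite-dimensional.

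In the compact case, take $w_n>0$ with $|w_n\phi_n|\le2^{-n}$ on $Y$. In the normed case, take $w_n>0$ such that both $|w_n\phi_n(0)|$ and the norm of the linear part of $w_n\phi_n$ are at most $2^{-n}$. In either case, $Ty=(w_n\phi_n(y))_{n\ge0}$ has the required properties.
\end{proof}

\begin{prop}\label{p:range}
Let $Y$ be an infinite-dimensional convex set that either lies in a normed space or is compact in a locally convex space. Then there is a star correspondence $P:Q\tra Y$ that has no usc selection with compact star-shaped values. In particular, it has no continuous selection.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{p:range}]
Let $A=\{0,1,2,\dots\}$. For $x=(x_1,x_2,\dots)\in Q$, let $\CK(x)$ consist of the finite sets $\sigma\subseteq A$ such that, for every $n\ge1$,
\begin{align}
n\in\sigma&\ \Longrightarrow\ x_n>0,\label{e:a}\\
\{0,\dots,n-1\}\subseteq\sigma&\ \Longrightarrow\ x_n<1.\label{e:b}
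\end{align}
Condition (i) of Lemma~\ref{l:device} is clear. Condition (ii) holds because a given $\sigma$ imposes finitely many strict inequalities on $x$.

For (iii), take $a(x)=0$ if no coordinate of $x$ equals $1$. Otherwise, let $a=a(x)$ be the least index with $x_a=1$, and let $\sigma\in\CK(x)$. The set $\sigma\cup\{a\}$ satisfies \eqref{e:a} because $x_a>0$. If it violated \eqref{e:b} at $n$, then $n\ge a$, and so $\{0,\dots,a-1\}\subseteq\sigma$. This would contradict \eqref{e:b} for $\sigma$ at $a$. Lemmas~\ref{l:device} and~\ref{l:T} now give a star correspondence $P:Q\tra Y$.

Define a continuous function $g:D\to Q$ by
\[
g_n(z)=\min\{1,\ 2-2z_n/\mu(z)\},\qquad n\ge1.
\]
We claim that
\begin{equation}\label{e:c}
\sigma(z)\notin\CK(g(z))\qquad\text{for every }z\in D.
\end{equation}
Let $n$ be the least element of $A\setminus\sigma(z)$. If $n\ge1$, then $g_n(z)=1$ and $\{0,\dots,n-1\}\subseteq\sigma(z)$, so \eqref{e:b} fails. If $n=0$, then $z_j=\mu(z)$ for some $j\ge1$. In that case $g_j(z)=0$ and $j\in\sigma(z)$, so \eqref{e:a} fails. This proves \eqref{e:c}.

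Suppose $F$ is a usc selection of $P$ with compact star-shaped values. Then $G(x)=T(F(x))$ is usc, and its values are compact and star-shaped, hence contractible. The set $Z=G(Q)$ is a compact subset of $D$. By the Eilenberg--Montgomery theorem, there are $x\in Q$ and $z\in G(x)$ with $x=g(z)$. Since $F(x)\subseteq P(x)$, we obtain $\sigma(z)\in\CK(g(z))$, contrary to \eqref{e:c}.
\end{proof}

A finite-dimensional convex set is affinely homeomorphic to a convex subset of some $\R^n$. Propositions~\ref{p:pos} and~\ref{p:range} therefore give the following equivalence.

\begin{cro}\label{c:range}
Let $Y$ be a non-empty convex set that either lies in a normed space or is compact in a locally convex space. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $Y$ is finite-dimensional.
\item[\rm(ii)] Every star correspondence from a paracompact space into $Y$ has a continuous selection.
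\item[\rm(iii)] Every star correspondence from $Q$ into $Y$ has a usc selection with compact star-shaped values.
\end{enumerate}
\end{cro}

The counterexample uses only countably many centers, and no counterexample on a paracompact domain can use finitely many. If every $P(x)$ has a center in a fixed finite set $B$, then Proposition~\ref{p:pos} applies to $P(x)\cap\co B$.

The example also limits the passage from local to global selections in Khan and Uyan{\i}k (2020, Proposition 3). A star correspondence has constant local selections, and their pasting argument turns these into a closed global selection. By Proposition~\ref{p:range}, no method of pasting can guarantee a usc selection whose values are compact and convex, or even compact and star-shaped.

\subsection{A Necessary and Sufficient Condition on the Domain}

If the range is left unrestricted, one may still hope that star-shaped values allow more domains than contractible values do. They do not.

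\begin{prop}\label{p:domain}
For a paracompact space $X$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $X$ is a $C$-space.
\item[\rm(ii)] Every star correspondence from $X$ into a Hilbert space, not necessarily separable, has a continuous selection.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{p:domain}]
{\it Sufficiency.} That (i) implies (ii) is contained in Uspenskij's theorem.

\smallskip
\noindent{\it Necessity.} Assume (ii), and let $\mathcal U_1,\mathcal U_2,\dots$ be open covers of $X$. For each finite non-empty $\tau\subseteq X$, choose pairwise disjoint open sets $O(\tau,a)\ni a$, one for each $a\in\tau$, each contained in a member of $\mathcal U_{|\tau|}$. Let $O(\tau)$ be their union, and define
\[
\CK(x)=\{\sigma\subseteq X\text{ finite}:\ x\in O(\tau)\text{ for every non-empty }\tau\subseteq\sigma\}.
\]
Conditions (i) and (ii) of Lemma~\ref{l:device} are clear, with $A=X$. Condition (iii) holds with $a(x)=x$, because $x\in O(\tau)$ whenever $x\in\tau$. Apply the lemma to the inclusion $T:\ell_2(X)\to c_0(X)$. By assumption, there is a continuous $f:X\to\ell_2(X)$ with $f(x)\in D$ and $\sigma(f(x))\in\CK(x)$ for all $x$.

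We finish with the standard device of sorting points by their largest coordinates. For finite non-empty $\tau$, let
\[
W_\tau=\Big\{x:\ \min_{a\in\tau}f_a(x)>\mu(f(x))/2\ \text{ and }\ \min_{a\in\tau}f_a(x)>\sup_{a\notin\tau}f_a(x)\Big\}.
\]
These sets are open. They cover $X$, since $x\in W_\tau$ when $\tau$ is the set of coordinates at which $f(x)$ is largest. Also $W_\tau\subseteq O(\tau)$, since $x\in W_\tau$ implies $\tau\subseteq\sigma(f(x))$.

Let $\tau\ne\tau'$ have the same size, and take $a\in\tau\setminus\tau'$ and $b\in\tau'\setminus\tau$. Then $f_a>f_b$ on $W_\tau$ and $f_b>f_a$ on $W_{\tau'}$, so these two sets are disjoint. Therefore
\[
\mathcal V_k=\{W_\tau\cap O(\tau,a):\ |\tau|=k,\ a\in\tau\}
\]
consists of pairwise disjoint open sets, each contained in a member of $\mathcal U_k$, and $\bigcup_k\mathcal V_k$ covers $X$.
\end{proof}

\subsection{The Limits of Browder's Theorem: Dimension and Open Fibers}

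Browder (1968) obtains a fixed point for a self-correspondence of a non-empty compact convex set from open fibers and non-empty convex values. In locally convex spaces, He and Yannelis (2017) weaken open fibers to their continuous inclusion property. A star correspondence meets both continuity requirements. Since a correspondence can have a fixed point without having a continuous selection, a separate construction is needed to see what becomes of these theorems.

\begin{prop}\label{p:fix}
Let $K$ be a non-empty compact convex subset of a locally convex space. Every star correspondence $P:K\tra K$ has a fixed point if and only if $K$ is finite-dimensional.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{p:fix}]
{\it Sufficiency.} Apply Brouwer's theorem to the selection given by Proposition~\ref{p:pos}.

\smallskip
\noindent{\it Necessity.} Let $K$ be infinite-dimensional, and take $T$ from Lemma~\ref{l:T}. The set $T(K)$ is compact, convex and infinite-dimensional. If $P'$ is a star correspondence on $T(K)$ without fixed points, then $P(x)=T^{-1}(P'(Tx))$ is one on $K$, any preimage of a center being a center. We may thus assume that $K\subseteq c_0(\{0,1,\dots\})$.

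Call $x\in K$ \emph{internal} if for each $y\in K$ there is $\varepsilon>0$ with $x+\varepsilon(x-y)\in K$. If $x$ is not internal, choose $c\in K$ with $x+\varepsilon(x-c)\notin K$ for all $\varepsilon>0$. Then $c\neq x$, and no segment from $c$ to a point of $K\setminus\{x\}$ passes through $x$. Hence
\begin{equation}\label{e:d}
K\setminus\{x\}\text{ is star-shaped whenever $x$ is not internal.}
\end{equation}
If $K$ has no internal point, then $P(x)=K\setminus\{x\}$ is the required correspondence.\footnote{This is the case for the mixed strategies on $[0,1]$ with the weak topology: given $x$, take for $c$ a point mass at a point that is not an atom of $x$.}

Otherwise, translate $K$ so that $0$ is internal. The convex cone generated by $K$ is then symmetric, so it equals the linear span $L$ of $K$. Restrict the coordinate functionals to $L$, and discard each one that lies in the span of its predecessors. What remains is a sequence $\psi_1,\psi_2,\dots$ that is linearly independent and separates the points of $L$. It is infinite because $L$ is infinite-dimensional. By linear independence and scaling, there are $d_n\in K$ with $\psi_i(d_n)=0$ for $i<n$ and $\psi_n(d_n)>0$. Put
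\[
K_n=(1-1/n)K,\qquad \Gamma_n=\{z\in L:\ \psi_i(z)=0\text{ for }i<n,\ \psi_n(z)\le0\}.
\]
The compact sets $K_n$ increase. Every internal point lies in one of them, as one sees by taking $y=0$ in the definition. The convex cones $\Gamma_n$ decrease, and $\Gamma_n$ contains $-d_n$ but not $d_n$.

Let the graph of $P$ be the complement in $K\times K$ of
\[
C=\{(x,y):x=y\}\ \cup\ \bigcup_{n\ge1}\{(x,y):x\in K_n,\ y-x\in\Gamma_n\}.
\]
Clearly $P$ has no fixed point. Each piece of $C$ is closed. A convergent sequence in $C$ either has a subsequence in one piece, or has a subsequence in pieces whose indices tend to infinity. In the second case its limit $(x,y)$ has $\psi_i(y-x)=0$ for all $i$, so that $x=y$. Thus $C$ is closed and $P$ has an open graph.

If $x$ lies in no $K_n$, then $P(x)=K\setminus\{x\}$, which is star-shaped by \eqref{e:d}. Otherwise, let $n$ be the least index with $x\in K_n$, so that
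\[
P(x)=\{y\in K:y-x\notin\Gamma_n\}.
\]
The point $c=x+d_n/n$ lies in $K$ by convexity, and hence in $P(x)$. Take $y\in P(x)$ and $0\le t<1$. If $(1-t)(y-x)+td_n/n$ belonged to $\Gamma_n$, adding $-td_n/n\in\Gamma_n$ would give $y-x\in\Gamma_n$, which is false. So $(1-t)y+tc\in P(x)$, and $c$ is a center of $P(x)$.
\end{proof}

It remains to ask whether, in finite dimensions, the open graph can be relaxed to the open fibers of Browder and of Yannelis--Prabhakar. It cannot, even if the values are open as well.

\begin{prop}\label{p:square}
On the square $K=[-1,1]^2$ there is a correspondence $P:K\tra K$, with open fibers and relatively open star-shaped values, that has no fixed point and no usc selection with compact star-shaped values.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{p:square}]
Write $x=(s,t)$ and $y=(u,v)$. Let $P(x)=K\setminus C(x)$, where
\[
C(s,t)=\begin{cases}
\{y\in K:v\ge t\}&\text{if }s=-1\text{ and }t\ge0,\\
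\{y\in K:v\le t\}&\text{if }s=1\text{ and }t\le0,\\
[s,1]\times\{t\}&\text{at all other points with }t\ge0,\\
[-1,s]\times\{t\}&\text{at all other points with }t<0.
\end{cases}
\]
Each $C(x)$ is closed and contains $x$, so $P$ has open values and no fixed point. In the first two cases $P(x)$ is non-empty and convex. In the third it has center $(-1,t)$, and in the fourth it has center $(1,t)$.

The set $\{x:(u,v)\in C(x)\}$ equals
\[
\begin{array}{ll}
(\{-1\}\times[0,v])\cup([-1,u]\times\{v\})&\text{if }v>0,\\[2pt]
([-1,u]\times\{0\})\cup\{(1,0)\}&\text{if }v=0,\\[2pt]
(\{1\}\times[v,0])\cup([u,1]\times\{v\})&\text{if }v<0.
\end{array}
\]
It is closed in each case, so $P$ has open fibers. A usc selection with compact star-shaped values would have a fixed point by the Eilenberg--Montgomery theorem, and so none exists.
\end{proof}

\section{Applications to the Theory of Choice}

We apply these results to two problems that figure in Khan and Uyan{\i}k (2020). Throughout this section, $K$ is a non-empty compact convex subset of a locally convex space.

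\subsection{On Berge's Maximum Theorem}

Khan and Uyan{\i}k seek usc selections of exact maximizers of a discontinuous objective. A companion question is whether approximate maximizers can be chosen continuously. For a parameter space $E$, call $u:E\times K\to\R$ a \emph{star objective} if
\begin{enumerate}
\item[(i)] $u$ is a lower semi-continuous function,
\item[(ii)] the value $u^*(e)=\sup_yu(e,y)$ is a finite and upper semi-continuous function,
\item[(iii)] every non-empty set of the form $\{y:u(e,y)>r\}$ is star-shaped.
\end{enumerate}
The last condition is weaker than quasi-concavity in $y$.

\begin{cro}\label{c:berge}
If $K$ is finite-dimensional, $E$ is paracompact and $u$ is a star objective, then for each $\varepsilon>0$ there is a continuous $f:E\to K$ with $u(e,f(e))>u^*(e)-\varepsilon$ for all $e$. If $K$ is infinite-dimensional, there is a star objective $u:Q\times K\to\{0,1\}$ with $u^*\equiv1$ such that every continuous $f:Q\to K$ has $u(e,f(e))=0$ for some $e$.
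\end{cro}

\begin{proof}[Proof of Corollary~\ref{c:berge}]
The function $u-u^*$ is lower semi-continuous, so $P(e)=\{y:u(e,y)>u^*(e)-\varepsilon\}$ is a star correspondence. The first assertion follows from Proposition~\ref{p:pos}. For the second, take the indicator function of the graph of the correspondence in Proposition~\ref{p:range}.
\end{proof}

\subsection{On Maximal Elements and the Ky Fan Equilibrium Problem}

Read $P(x)$ as the set of alternatives strictly preferred to $x$. The preference is \emph{irreflexive} if $x\notin P(x)$ for all $x$, and $x$ is \emph{maximal} if $P(x)=\emptyset$.

\begin{cro}\label{c:fan}
The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $K$ is finite-dimensional.
\item[\rm(ii)] Every irreflexive $P:K\tra K$ with an open graph, whose non-empty values are star-shaped, has a maximal element.
\item[\rm(iii)] If $f:K\times K\to\R$ is lower semi-continuous, $f(x,x)\le0$ for all $x$, and each set $\{y:f(x,y)>0\}$ is empty or star-shaped, then there is $\bar x$ with $f(\bar x,y)\le0$ for all $y$.
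\end{enumerate}
\end{cro}

\begin{proof}[Proof of Corollary~\ref{c:fan}]
A counterexample to (ii) is precisely a star correspondence on $K$ without a fixed point. So (i) and (ii) are equivalent by Proposition~\ref{p:fix}. To obtain (iii) from (ii), take $P(x)=\{y:f(x,y)>0\}$. To obtain (ii) from (iii), let $f$ be the indicator function of the graph of $P$.
\end{proof}

\section{Open Questions and Further Directions}

We end with three questions that our constructions do not settle.

The first concerns the range. Lemma~\ref{l:T} needs a continuous affine map with infinite-dimensional image in a normed space. The space of all real sequences, with the product topology, admits no such map. We do not know whether every star correspondence from $Q$ into this space has a continuous selection.

The second concerns the domain. The Hilbert space in the proof of Proposition~\ref{p:domain} is non-separable when $X$ is uncountable. For $X=Q$, Proposition~\ref{p:range} shows that a separable one is enough for a counterexample. Is this so for every compact metric space that is not a $C$-space?

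The third concerns preferences. The relation constructed in Proposition~\ref{p:fix} is irreflexive, but it need not be asymmetric. It cannot be made acyclic, since an acyclic relation with open fibers on a non-empty compact set has a maximal element. Whether asymmetry alone restores maximal elements in infinite dimensions, given an open graph and star-shaped upper contour sets, we leave open.

\section{Bibliography}

\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

B\'ar\'any, I., A. F. Holmsen and R. Karasev (2015), ``Topology of geometric joins,'' {\it Discrete and Computational Geometry} 53, 402--413; arXiv:1309.0920.

Browder, F. E. (1968), ``The fixed point theory of multi-valued mappings in topological vector spaces,'' {\it Mathematische Annalen} 177, 283--301.

Dold, A. (1963), ``Partitions of unity in the theory of fibrations,'' {\it Annals of Mathematics} 78, 223--255.

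Eilenberg, S. and D. Montgomery (1946), ``Fixed point theorems for multi-valued transformations,'' {\it American Journal of Mathematics} 68, 214--222.

Gutev, V. (2019), ``Constructing selections stepwise over cones of simplicial complexes,'' arXiv:1902.03267.

Gutev, V. (2026), ``Continuous selections, function spaces and partitions of unity,'' arXiv:2602.21313.

He, W. and N. C. Yannelis (2017), ``Equilibria with discontinuous preferences: new fixed point theorems,'' {\it Journal of Mathematical Analysis and Applications} 450, 1421--1433.

Khan, M. A. and M. Uyan{\i}k (2020), ``The Yannelis--Prabhakar theorem on upper semi-continuous selections in paracompact spaces: extensions and applications,'' arXiv:2006.16681.

Mas-Colell, A. (1979), ``A selection theorem for open graph correspondences with star-shaped values,'' {\it Journal of Mathematical Analysis and Applications} 68, 273--275.

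McClendon, J. F. (1980), ``Note on a selection theorem of Mas-Colell,'' {\it Journal of Mathematical Analysis and Applications} 77, 326--327.

Michael, E. (1953), ``A note on paracompact spaces,'' {\it Proceedings of the American Mathematical Society} 4, 831--838.

Uspenskij, V. V. (1998), ``A selection theorem for $C$-spaces,'' {\it Topology and its Applications} 85, 351--374.

Valov, V. (2002), ``Continuous selections and finite $C$-spaces,'' arXiv:math/0202116.

Yannelis, N. C. and N. D. Prabhakar (1983), ``Existence of maximal elements and equilibria in linear topological spaces,'' {\it Journal of Mathematical Economics} 12, 233--245.

\endgroup
\end{document}
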